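# On Upper Bounds for the Matrix $2\to q$ Norm from Few Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized upper bounds on $\|A\|_{2\to q}$, $2<q<\infty$, that use few matrix-vector products and hold with a prescribed probability for every $A\in\mathbb R^{m\times n}$. We propose the *probed power* estimator and find its worst-case underestimation probability exactly. Let $\rho\le\min\{m,n^{q/2}\}$ be the $\ell_q$ analogue of the stable rank. For fixed $q$ and fixed confidence, $O(1+\log\rho)$ products give an expected overestimation factor $O(\rho^{e(q)})$, with an explicit exponent; for example, $e(4)=1/16$. For $2<q\le4$ and for every even $q$, no adaptive method with $\rho^{o(1)}$ products has a smaller exponent. For the other $q$ we determine the optimal exponent to within $1/(4q^2)$. Without products with $A^\top$, the optimal exponent is $e(q)+1/q^2$ for every $q>2$. For even $q$, our randomized estimator attains the approximation ratio of Hopkins and Tiegel, up to a constant, in nearly linear time.

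## 1 Introduction and problem setting

Suppose that $A\in\mathbb R^{m\times n}$ is accessible only through products $Ax$ and $A^\top y$ (matvecs). Naumov, Rakhuba, Ryapolov and Samsonov [1] ask for an upper bound on the spectral norm that uses few matvecs, is calibrated without knowledge of $A$, and is as tight as possible. We consider this question for the norms
$$\|A\|_{2\to q}=\max_{\|x\|_2=1}\|Ax\|_q,\qquad 2<q<\infty .$$
For a Jacobian, this norm measures how strongly a Euclidean perturbation can concentrate on a few outputs. For a data matrix, it gives the largest $q$-th moment of a one-dimensional projection.

An *estimator* chooses its matvecs adaptively and at random, computes exactly, and returns a number $T\ge0$. We call it *$\delta$-valid* if
$$\sup_{A\in\mathbb R^{m\times n}}\mathbb P\bigl(T<\|A\|_{2\to q}\bigr)\le\delta .$$
The simplest example is the Gaussian probe $\theta\|AX\|_q$, with $X\sim\mathcal N(0,I_n)$ and $\theta=\sqrt{2/\pi}/\delta$. If $a_1,\dots,a_m$ are the rows of $A$, then $\mathbb E\|AX\|_q^q$ is proportional to $\sum_i\|a_i\|_2^q$. The probe therefore overestimates by a factor of order $\rho_q(A)^{1/q}$, where
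$$\rho_q(A)=\frac{\sum_i\|a_i\|_2^q}{\|A\|_{2\to q}^q}.$$
We call $\rho_q(A)$ the *$q$-stable rank*. For $q=2$ it is the usual stable rank.

At the endpoints $q=2$ and $q=\infty$, logarithmically many matvecs reduce the overestimation to a constant. We show that between the endpoints a power of $\rho_q$ remains. Put
$$j=2\lfloor q/2\rfloor,\qquad \beta=\frac{q-j}2,\qquad e(q)=\frac{q-2+2\beta(1-\beta)}{2q^2}.\tag{1}$$
We prove the following results.

- We introduce an estimator with $O_q(s)$ matvecs and an exact calibration rule (Theorem 1). For fixed $q$ and $\delta$, its expected overestimation factor is $O\bigl(\rho_q(A)^{e(q)+1/(q^2s)}\bigr)$ (Theorem 2).
- Let $2<q\le4$ or let $q$ be even, and let $\delta\le1/4$. For $3\le\rho\le\min\{m,n^{q/2}\}$, every $\delta$-valid estimator with $k$ matvecs overestimates by $\Omega_q\bigl(\rho^{e(q)}/(k\sqrt{\ln\rho})\bigr)$ on some matrix with $\rho_q(A)\le\rho$ (Theorem 3). For the remaining $q$, our lower and upper exponents differ by at most $1/(4q^2)$.
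- For every $q>2$ and fixed $\delta\le1/4$, the optimal exponent for $\rho^{o(1)}$ products with $A$ alone is $e(q)+1/q^2$. It is attained with $O_q(1)$ parallel matvecs (Theorem 4 and Corollary 2).

| Exponent of $\rho$ in the overestimation factor | $q=3$ | $q=4$ | $q=6$ |
|---|---|---|---|
| Gaussian probe | $1/3$ | $1/4$ | $1/6$ |
| Optimal without $A^\top$ | $7/36$ | $1/8$ | $1/12$ |
| Optimal with $A^\top$ | $1/12$ | $1/16$ | $1/18$ |

**Notations.** The symbol $\circ$ denotes the entrywise product. For a matrix $B$, $|B|_q$ is the entrywise $\ell_q$ norm and $\|B\|_F=|B|_2$. The density of $\mathcal N(0,\sigma^2I)$, in any dimension, is $\varphi(\cdot\,;\sigma^2)$. Constants $C$ are absolute, and $c_q,C_q>0$ depend only on $q$; they may change from line to line. We write $\operatorname{poly}(k)$ for a quantity bounded by $C_qk^{C_q}$.

## 2 Literature review

Probabilistic upper bounds on the spectral norm go back to Dixon [2]. Gaussian probes are treated in [3], Lanczos-based bounds in [4], and a combination of a power term with a probe in [1]. For $q=2$ our estimator becomes a Gaussian version of Dixon's. Limits on norm estimation without $A^\top$ are studied in [5]. For other induced norms, the power method of Boyd and Higham [6] returns a lower bound.

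Approximating the $2\to q$ norm is difficult even when all entries are available [7]. For $q=4$, Steinberg's interpolation argument [8] gives the ratio $m^{1/8}$, and Guth, Maldague and Urschel [9] obtain $m^{1/12}$.

The closest work is that of Hopkins and Tiegel [10]. For even $q$ they achieve the ratio $n^{1/4-1/(2q)}$ in time $O(m^2n^2+mn^3)$, working with the rows of $A$. The quadratic form (5) below, evaluated at rank-one matrices, is the Frobenius-norm proxy in their analysis. They also produce a witness vector and sum-of-squares certificates, which we do not. Krishnan, Mohanty and Woodruff [11] study non-adaptive linear sketches of induced norms.

Several of our tools are borrowed. Random contractions are a standard device for tensor problems [12]. Lemma 1 is a form of the multiplicativity of hypercontractive norms [13]. The adaptive lower bound uses Gaussian conditioning, as in [14, 15], and a hidden non-Gaussian direction with matched variance, as in [16]. The lower bound without $A^\top$ uses moment matching of mixing measures, as in [17].

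## 3 Probed power estimator

For even $q$, the maximum of $\sum_i\langle a_i,x\rangle^q$ over the unit sphere is $\|A\|_{2\to q}^q$. We fill $q-2$ arguments of this form with Gaussian probes and take a power step in the remaining two. The probes are drawn afresh at every step. For other $q$ we interpolate between the two neighbouring even orders.

**Our method.** All vectors denoted by $X$ are independent and standard Gaussian. Let $k_0=\lfloor 4q/(q-2)\rfloor+1$ and estimate the row norms by
$$r_i=\Bigl(\frac1{k_0}\sum_{l\le k_0}(AX_l)_i^2\Bigr)^{1/2}.$$
Almost surely $r_i=0$ only for zero rows, which we ignore. For $J\in\{j,j+2\}$ put $\omega_i=r_i^{q-J}$ and run the chain
$$Z_0^{(J)}\sim\mathcal N(0,I_n),\qquad Z_t^{(J)}=A^\top\bigl(\omega\circ AX_{t,1}\circ\dots\circ AX_{t,J-2}\circ AZ_{t-1}^{(J)}\bigr).\tag{2}$$
The two chains use independent Gaussian vectors. After $s\ge1$ steps return
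$$T^{\rm pp}=\theta\Bigl(\|Z_s^{(j)}\|_2^{1-\beta}\,\|Z_s^{(j+2)}\|_2^{\beta}\Bigr)^{1/(qs)}.\tag{3}$$
This costs $(2j+2)s+k_0$ matvecs. For even $q$, neither the weights nor the second chain is needed, and the cost is $qs$.

The *parallel* estimator $T^{\rm par}$ is obtained by taking $s=1$ and replacing each $\|Z_1^{(J)}\|_2$ in (3) by $|\langle X,Z_1^{(J)}\rangle|$, with a new probe $X$ for each chain. This inner product has the form $\sum_i\omega_i\prod_{l=1}^J(AX'_l)_i$. Hence $T^{\rm par}$ needs only non-adaptive products with $A$.

### 3.1 Choosing $\theta$

Let $L_J=(J-2)s+1$ for $T^{\rm pp}$ and $L_J=J$ for $T^{\rm par}$. With independent $\xi_l,\xi_l'\sim\mathcal N(0,1)$, set
$$W=\prod_{l\le L_j}|\xi_l|^{1-\beta}\prod_{l\le L_{j+2}}|\xi'_l|^{\beta}.$$

**Theorem 1.** *Let $q>2$, and let $T$ be $T^{\rm pp}$ or $T^{\rm par}$. For every $\theta>0$,*
$$\sup_A\mathbb P\bigl(T<\|A\|_{2\to q}\bigr)=\mathbb P\bigl(W<\theta^{-qs}\bigr)\le(3/\theta)^{qs/2}.$$
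*Every matrix of rank one attains the supremum. In particular, $T$ is $\delta$-valid for $\theta=3\delta^{-2/(qs)}$.*

*Proof.* **Step 1: multilinear forms.** Let $f$ be multilinear in $L$ vectors and let $x$ be a unit vector. Given $X_2,\dots,X_L$, the variable $f(X_1,\dots,X_L)$ is centered Gaussian with standard deviation at least $|f(x,X_2,\dots,X_L)|$. By induction, $|f(X_1,\dots,X_L)|$ stochastically dominates $|f(x,\dots,x)|\prod_{l\le L}|\xi_l|$.

**Step 2: one chain.** Condition on $r$. Let a unit vector $x$ attain
$$\lambda_J=\max_{\|x\|_2=1}\sum_i r_i^{q-J}\langle a_i,x\rangle^J .$$
The Lagrange condition is $\sum_ir_i^{q-J}\langle a_i,x\rangle^{J-1}a_i=\lambda_Jx$. So if $Z_0$ and all probes in (2) are replaced by $x$, then $Z_s=\lambda_J^sx$.

The function $\langle x,Z_s\rangle$ is multilinear in $Z_0$ and the probes. By Step 1, $\|Z_s\|_2$ dominates $\lambda_J^s\prod_{l\le L_J}|\xi_l|$. The same argument applies to $\langle X,Z_1\rangle$, which has one more argument.

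**Step 3: interpolation.** Since $(1-\beta)j+\beta(j+2)=q$, we have
$$|y_i|^q=\bigl(r_i^{q-j}|y_i|^j\bigr)^{1-\beta}\bigl(r_i^{q-j-2}|y_i|^{j+2}\bigr)^\beta .$$
Hölder's inequality gives $\|A\|_{2\to q}^q\le\lambda_j^{1-\beta}\lambda_{j+2}^\beta$. The chains are independent given $r$, so $T$ dominates $\theta\|A\|_{2\to q}W^{1/(qs)}$.

If $A=uv^\top$, then $r_i$ is proportional to $|u_i|$ and $Z_s$ is parallel to $v$. All the comparisons above are then equalities.

Finally, $\mathbb E|\xi_1|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<\sqrt3$ and $(1-\beta)L_j+\beta L_{j+2}\le qs$. Jensen's inequality gives $\mathbb EW^{-1/2}\le3^{qs/2}$, and Markov's inequality completes the proof. ∎

### 3.2 Size of the overestimation

**Lemma 1.** *Let $q\ge2$, $\|A\|_{2\to q}=1$ and $\rho=\rho_q(A)$. For every $B\in\mathbb R^{n\times n}$,*
$$|ABA^\top|_q\le\|B\|_F,\qquad |AA^\top|_q\le\rho^{1/q},\qquad 1\le\rho\le\min\{m,n^{q/2}\}.$$

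*Proof.* Let $b_l$ be the columns of $B$. The triangle inequality in $\ell_{q/2}$ gives
$$\Bigl(\sum_i\|B^\top a_i\|_2^q\Bigr)^{2/q}\le\sum_l\|Ab_l\|_q^2\le\|B\|_F^2.\tag{4}$$
Row $i$ of $ABA^\top$ is $AB^\top a_i$, so $|ABA^\top|_q^q\le\sum_i\|B^\top a_i\|_2^q$. This proves the first two claims. Taking $B=I$ in (4) gives $\rho\le n^{q/2}$. Also $\|a_i\|_2\le1$, so $\rho\le m$. The Cauchy–Schwarz inequality gives $\rho\ge1$. ∎

**Theorem 2.** *Let $q>2$, $A\ne0$ and $\rho=\rho_q(A)$. For $T=T^{\rm pp}$, and for $T=T^{\rm par}$ with $s=1$,*
$$\mathbb ET\le C_q\,\theta\,\rho^{\,e(q)+1/(q^2s)}\,\|A\|_{2\to q}.$$
*For even $q$ one may take $C_q=1$ and replace $\mathbb ET$ by $(\mathbb ET^{2qs})^{1/(2qs)}$.*

*Proof.* By homogeneity assume $\|A\|_{2\to q}=1$. Put $K=AA^\top$ and $q_*=q/(q-2)$.

**Step 1: second moment of one chain.** Condition on $r$ and write (2) as $Z_t=M_tZ_{t-1}$. The matrices $M_t$ are independent, identically distributed and symmetric. Define
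$$\Phi(B)=\mathbb E[M_1BM_1]=\sum_{i,l}\kappa_{il}\,(a_i^\top Ba_l)\,a_ia_l^\top,\qquad \kappa_{il}=\omega_i\omega_lK_{il}^{J-2}\ge0 .$$
This operator is self-adjoint and positive semidefinite for the Frobenius inner product. By Hölder's inequality,
$$\langle B,\Phi(B)\rangle=\sum_{i,l}\kappa_{il}(ABA^\top)_{il}^2\le|\kappa|_{q_*}\,|ABA^\top|_q^2.\tag{5}$$
Lemma 1 now gives $\|\Phi\|\le|\kappa|_{q_*}$ and $\langle I,\Phi(I)\rangle\le|\kappa|_{q_*}\rho^{2/q}$. Since $\mathbb E[Z_sZ_s^\top\mid r]=\Phi^s(I)$,
$$\mathbb E\bigl[\|Z_s\|_2^2\mid r\bigr]\le\|\Phi\|^{s-1}\langle I,\Phi(I)\rangle\le|\kappa|_{q_*}^s\,\rho^{2/q}.\tag{6}$$
For $s=1$ the left side is also the second moment of $\langle X,Z_1\rangle$.

If $q$ is even, then $J=q$, $\omega_i=1$, and $|\kappa|_{q_*}=|K|_q^{q-2}\le\rho^{(q-2)/q}$. This proves the last assertion.

**Step 2: exact row norms.** Let $N_{il}=\|a_i\|_2\|a_l\|_2$, so that $|K_{il}|\le N_{il}$ and $|N|_q=\rho^{2/q}$. Put $\bar\kappa^{(J)}_{il}=N_{il}^{q-J}K_{il}^{J-2}$. Then $\bar\kappa_{il}^{(j+2)}\le|K_{il}|^{q-2}$. Using this for $J=j+2$ and Hölder's inequality for $J=j$, we obtain
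$$|\bar\kappa^{(j+2)}|_{q_*}\le\rho^{(q-2)/q},\qquad |\bar\kappa^{(j)}|_{q_*}\le|N|_q^{q-j}|K|_q^{j-2}\le\rho^{(q-2+2\beta)/q}.\tag{7}$$

**Step 3: estimated row norms.** We have $r_i=\zeta_i\|a_i\|_2$, where $k_0\zeta_i^2\sim\chi^2_{k_0}$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\kappa^{(J)}|_{q_*}^{q_*}\le\mathbb E\bigl[\zeta_1^{2(q-J)q_*}\bigr]\,|\bar\kappa^{(J)}|_{q_*}^{q_*}.$$
The moment of $\zeta_1$ is finite because $k_0>4q_*$. By (6) and Jensen's inequality,
$$\mathbb E[T\mid r]\le\theta\rho^{1/(q^2s)}\,|\kappa^{(j)}|_{q_*}^{(1-\beta)/(2q)}\,|\kappa^{(j+2)}|_{q_*}^{\beta/(2q)}.$$
Take expectations, then apply Hölder's inequality and (7). The last two factors contribute $C_q$ times $\rho$ to the power
$$\frac{(1-\beta)(q-2+2\beta)+\beta(q-2)}{2q^2}=e(q).\qquad∎$$

## 4 Practical usage of Theorems 1 and 2

The smallest valid $\theta$ is determined by a quantile of $W$. It depends only on $q,s,\delta$ and can be tabulated. The iterates in (2) can be normalized at each step, with the logarithms of their norms accumulated.

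**Corollary 1.** *Let $q\ge4$ be even and $\delta\in(0,1/2)$. Take $s=\lceil\ln(n/\delta)/q\rceil$ and $\theta=3\delta^{-2/(qs)}$. Then $T^{\rm pp}$ uses at most $q+\ln(n/\delta)$ matvecs. With probability at least $1-2\delta$,*
$$\|A\|_{2\to q}\le T^{\rm pp}\le37\min\bigl\{m^{(q-2)/(2q^2)},\;n^{1/4-1/(2q)}\bigr\}\,\|A\|_{2\to q}.$$

*Proof.* The left inequality fails with probability at most $\delta$, by Theorem 1. By Theorem 2, Lemma 1 and Markov's inequality, with probability at least $1-\delta$,
$$T^{\rm pp}\le3\,\delta^{-5/(2qs)}\,n^{1/(2qs)}\,\rho_q(A)^{e(q)}\,\|A\|_{2\to q}.$$
The factor in front of $\rho_q(A)^{e(q)}$ is at most $3\exp(5/2)<37$. Apply Lemma 1 again. ∎

For a stored matrix with $\operatorname{nnz}(A)$ nonzero entries, the cost is $O\bigl((\operatorname{nnz}(A)+m+n)(q+\ln(n/\delta))\bigr)$ arithmetic operations and Gaussian samples. For a square matrix and $q=4$ the ratio is $O(n^{1/16})$. The ratios stated in [9] and [10] for this case are $n^{1/12}$ and $n^{1/8}$.

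## 5 Methodology for comparing with arbitrary upper bounds

If a valid estimator cannot distinguish a matrix of small norm from one of large norm, it must overestimate the first. Both lower bounds use this observation in the following form.

**Lemma 2.** *Let $q>2$, $n=\lfloor m^{2/q}\rfloor$, $0<p\le1$ and $0<\tau\le\sqrt n$. Put $F=p^{1/q}\tau$ and assume $F^q\ge320$. Let $T$ be $\delta$-valid with $\delta\le1/4$. Suppose that random $m\times n$ matrices $A_0,A_1$ have these properties.*

1. *Given some auxiliary variables, the rows of $A_0$ are independent nondegenerate centered Gaussian vectors with covariances at most $2I$.*
2. *Given some auxiliary variables, which include a unit vector $v$, the coordinates of $A_1v$ are independent. Each has modulus at least $\tau$ with probability at least $p/4$.*
3. *The laws of $T$ on $A_0$ and on $A_1$ are within $1/10$ in total variation.*

*Then $\mathbb P(T\ge c_qF\|A\|_{2\to q})\ge1/2$ for some fixed $A\neq0$.*

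*Proof.* We have $mp\ge F^q\ge320$, because $m\ge\tau^q$. By Chebyshev's inequality, with probability at least $0.95$, at least $mp/8$ coordinates of $A_1v$ have modulus at least $\tau$. In that case $\|A_1\|_{2\to q}\ge F(m/8)^{1/q}$. By validity and property 3, on input $A_0$ we have $T\ge F(m/8)^{1/q}$ with probability at least $0.6$.

For a standard Gaussian $m\times n$ matrix $G$, the Chevet–Gordon inequality [18] gives
$$\mathbb E\|G\|_{2\to q}\le\mathbb E\|Ge_1\|_q+\sqrt n\le C_qm^{1/q}.$$
Adding independent centered Gaussian rows to $A_0$ produces $\sqrt2\,G$. Hence $\mathbb E\|A_0\|_{2\to q}\le C_qm^{1/q}$ by Jensen's inequality. By Markov's inequality, $\|A_0\|_{2\to q}\le20C_qm^{1/q}$ with probability at least $0.95$.

Both events hold with probability at least $0.55$. Fix a suitable realization of $A_0$. ∎

In the next section we are given $3\le\rho\le\min\{m,n^{q/2}\}$. After padding with zeros, we may assume
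$$m=\lfloor\rho\rfloor,\qquad n=\lfloor m^{2/q}\rfloor.\tag{8}$$
Then every nonzero matrix has $\rho_q(A)\le\rho$. We may also assume $F^q\ge320$, since otherwise the conclusion of Lemma 2, with a small $c_q$, follows from validity alone.

## 6 Lower bounds

### 6.1 Adaptive products with $A$ and $A^\top$

Let $e_-(q)=e(q)=(q-2)(6-q)/(4q^2)$ for $2<q\le4$, and let $e_-(q)=(q-2)/(2q^2)$ for $q>4$. Note that $e_-(q)=e(q)$ for every even $q$.

**Theorem 3.** *Let $q>2$, $\delta\le1/4$, $k\ge1$ and $3\le\rho\le\min\{m,n^{q/2}\}$. For every $\delta$-valid estimator $T$ with at most $k$ matvecs, there is $A\ne0$ with $\rho_q(A)\le\rho$ such that*
$$\mathbb P\Bigl(T\ge\frac{c_q\,\rho^{e_-(q)}}{k\sqrt{\ln\rho}}\,\|A\|_{2\to q}\Bigr)\ge\frac12 .$$

We hide a sparse vector in the range of a Gaussian matrix without changing the covariance of its rows. Let $G$ be standard Gaussian and let $v$ be uniform on the unit sphere of $\mathbb R^n$. Let the coordinates of $u\in\mathbb R^m$ equal $\pm\tau$ with probability $p/2$ each, and $0$ otherwise. All these variables are independent. With $\alpha=p\tau^2<1$, set
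$$A_1=G-(1-\sqrt{1-\alpha})\,Gvv^\top+uv^\top .$$

**Lemma 3.** *There is an absolute constant $c_0\in(0,1/40]$ with the following property. Let $m\ge\max\{n,3\}$ and $\tau\ge1$, and assume*
$$k^2\alpha\le c_0,\qquad k\tau^2\ln m\le c_0n,\qquad k^2\sqrt m\,\alpha\tau^2\le c_0n^{3/2}.\tag{9}$$
*Then the outputs of any algorithm with $k$ matvecs on $G$ and on $A_1$ are within $1/10$ in total variation.*

*Proof.* We express the likelihood ratio as a product of two factors and show that neither is likely to be much smaller than one.

**Step 1: Gaussian conditioning.** Fix the internal randomness of the algorithm. By adding and orthogonalizing queries, we may assume that it asks for $Ax_1,A^\top y_1,\dots,Ax_k,A^\top y_k$, with both families orthonormal. Put
$$P_t=I-\sum_{l\le t}y_ly_l^\top,\qquad Q_t=I-\sum_{l\le t}x_lx_l^\top,\qquad Y=[y_1,\dots,y_k].$$
Take independent standard Gaussian $g_t\in\mathbb R^m$, $h_t\in\mathbb R^n$ and $G'\in\mathbb R^{m\times n}$, and realize $G$ as
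$$G=\sum_{t\le k}P_{t-1}g_tx_t^\top+\sum_{t\le k}y_th_t^\top Q_t+P_kG'Q_k.\tag{10}$$
In the order $g_1,h_1,g_2,\dots$, the answer $Gx_t$ involves nothing after $g_t$, and $G^\top y_t$ involves nothing after $h_t$. So the queries are defined recursively, and the output is a function of $(g,h)$.

To see that (10) is standard Gaussian, merge its terms from last to first. Given the past, $y_th_t^\top Q_t+P_tG'Q_t$ has the law of $P_{t-1}G'Q_t$. Likewise, $P_{t-1}g_tx_t^\top+P_{t-1}G'Q_t$ has the law of $P_{t-1}G'Q_{t-1}$.

Let $v$ be independent of all these variables, and define
$$\xi_t=\langle x_t,v\rangle,\qquad\varepsilon=\|\xi\|_2,\qquad z=\sum_t\xi_tg_t .$$
The conditional law of $\xi$ given $(g,h)$ is always that of $k$ coordinates of $v$. Thus $\xi$ is independent of $(g,h)$. Given $\xi$, the $z_i$ are therefore independent $\mathcal N(0,\varepsilon^2)$ variables. By (10),
$$Gv=z+Y\zeta+P_kG'Q_kv,\qquad Y\zeta=\sum_ty_t\langle Q_th_t,v\rangle-\sum_t\xi_t(I-P_{t-1})g_t,\tag{11}$$
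where the second identity defines $\zeta\in\mathbb R^k$. Its two sums have mean squared norms at most $k$ and $\sum_t(t-1)/n\le k/2$. Hence $\mathbb E\|\zeta\|_2^2\le3k$.

The event $\mathcal E=\{\varepsilon^2\le20k/n\}$ has probability at least $0.95$. On $\mathcal E$, each of $\tau^2\varepsilon^2\ln m$, $\varepsilon^2$, $\alpha$ and $p$ is at most $1/2$.

**Step 2: the likelihood ratio.** Given $v$, the law of $A_1$ has density $\prod_iL((Av)_i)$ with respect to the law of $G$, where
$$L(x)=\mathbb E\,\varphi(x-u_1;1-\alpha)\big/\varphi(x;1).$$
The total variation distance in question is therefore at most $\mathbb E(1-\Lambda)_+$, where
$$\Lambda=\mathbb E\Bigl[\prod_iL((Gv)_i)\Bigm|g,h,v\Bigr].$$
Let $w\sim\mathcal N(0,(1-\varepsilon^2)I_m)$. By (11), $\Lambda$ is the mean of $\prod_iL(z_i+w_i)$ conditional on $Y^\top w=\zeta$.

Put $b=(1-\alpha\varepsilon^2)^{-1}$ and $\sigma^2=(1-\varepsilon^2)(1-\alpha)b$. For scalars $z,w$, completing the square gives
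$$L(z+w)\,\varphi(w;1-\varepsilon^2)=\mathbb E\Bigl[\psi(z,u_1)\,\varphi\bigl(w-(1-\varepsilon^2)b(u_1-\alpha z);\sigma^2\bigr)\Bigr],$$
where
$$\psi(z,u)=\sqrt b\,\exp\bigl(b(uz-\varepsilon^2u^2/2-\alpha z^2/2)\bigr).$$
Let $\ell(z)=\mathbb E\psi(z,u_1)$. Given $(g,h,v)$, let $\tilde u_i$ be independent, with the law of $u_i$ reweighted by $\psi(z_i,\cdot)/\ell(z_i)$. Bayes' formula gives $\Lambda=\Lambda_1\Lambda_2$, where
$$\Lambda_1=\prod_i\ell(z_i),\qquad \Lambda_2=\mathbb E_{\tilde u}\frac{\varphi(\zeta-\Delta;\sigma^2)}{\varphi(\zeta;1-\varepsilon^2)},\qquad \Delta=(1-\varepsilon^2)\,b\,Y^\top(\tilde u-\alpha z).$$
We will use $(1-\Lambda)_+\le(1-\Lambda_1)_++(1-\Lambda_2)_+$.

**Step 3: one coordinate.** Work on $\mathcal E$. For a scalar $z$ put
$$t=b\tau z,\qquad a=b\tau^2\varepsilon^2/2,\qquad D=1-p+pe^{-a}\cosh t\ge\tfrac12 .$$
The reweighted variable $\tilde u$ equals $\pm\tau$ with probability $pe^{-a\pm t}/(2D)$. Hence $\mathbb E\tilde u^2\le2\alpha e^{|t|}$, and
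$$\mu(z):=\mathbb E\tilde u-\alpha z=\frac{p\tau}{D}\Bigl(e^{-a}\sinh t-\frac{Dt}b\Bigr).$$
Because the variance is matched, the leading linear terms cancel. Indeed, the expression in parentheses equals
$$e^{-a}(\sinh t-t)+(e^{-a}-1)t+(1-D)t+\alpha\varepsilon^2Dt .$$
Since $|1-D|\le a+t^2e^{|t|}$ and $\alpha\le\tau^2$, we get
$$|\mu(z)|\le Cp\tau\,(\tau^2\varepsilon^2+t^2)\,|t|\,e^{|t|}.$$
Also $\ell(z)\le2e^{|t|}$ and $\ell'/\ell=b\mu$. As $\tau\varepsilon\le1$, for $z\sim\mathcal N(0,\varepsilon^2)$ it follows that
$$\mathbb E\bigl[(1+\ell(z))\,\mu(z)^2\bigr]\le C\alpha^2\tau^4\varepsilon^6\le\frac{Cc_0^2}{km}.\tag{12}$$
The last inequality uses the third condition in (9).

**Step 4: the first factor.** Fix $\xi$ in $\mathcal E$. We have $\mathbb E\ell(z_1)=1$. The Gaussian Poincaré inequality and (12) give
$$1-\bigl(\mathbb E\sqrt{\ell(z_1)}\bigr)^2\le\tfrac14\varepsilon^2b^2\,\mathbb E\bigl[\ell(z_1)\mu(z_1)^2\bigr]\le Cc_0^2/m .$$
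By independence and the Hellinger bound on total variation,
$$\mathbb E(1-\Lambda_1)_+\le\bigl(1-(\mathbb E\sqrt{\Lambda_1})^2\bigr)^{1/2}\le Cc_0 .$$

**Step 5: the second factor.** The columns of $Y$ are orthonormal and $(1-\varepsilon^2)b\le1$. Separating the mean and the variance gives
$$\mathbb E_{\tilde u}\|\Delta\|_2^2\le\sum_i\mu(z_i)^2+2k\alpha\max_ie^{b\tau|z_i|}.$$
For $\xi$ in $\mathcal E$ and $\lambda=\ln m$,
$$\mathbb E\max_ie^{b\tau|z_i|}\le\bigl(2m\,e^{\lambda^2b^2\tau^2\varepsilon^2/2}\bigr)^{1/\lambda}\le C .$$
Together with (9) and (12), this yields $\mathbb E[\|\Delta\|_2^2\mathbf 1_{\mathcal E}]\le Cc_0/k$.

On $\mathcal E$ we have $1/4\le\sigma^2\le1-\varepsilon^2$ and $\sigma^{-2}-(1-\varepsilon^2)^{-1}=\alpha/(1-\alpha)$. Using $e^x\ge1+x$, we obtain
$$1-\Lambda_2\le C\,\mathbb E_{\tilde u}\bigl[\alpha\|\zeta\|_2^2+\|\zeta\|_2\|\Delta\|_2+\|\Delta\|_2^2\bigr].$$
By the Cauchy–Schwarz inequality, $\mathbb E[(1-\Lambda_2)_+\mathbf 1_{\mathcal E}]\le C\sqrt{c_0}$.

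Altogether, $\mathbb E(1-\Lambda)_+\le0.05+C\sqrt{c_0}$. This is at most $1/10$ for small $c_0$. ∎

*Proof of Theorem 3.* Assume (8), so that $n\le m$. Choose
$$(\alpha,\tau^2)=\begin{cases}\Bigl(\dfrac{c_0}{k^2},\ \dfrac{c_0\,n^{3/2}}{k\sqrt m\,\ln m}\Bigr),&2<q\le4,\\[3mm] \Bigl(\dfrac{c_0\sqrt{n/m}}{k^2},\ \dfrac{c_0\,n}{k\ln m}\Bigr),&q>4,\end{cases}$$
and $p=\alpha/\tau^2$. In both cases (9) holds, $\tau^2\le n$, and
$$F=\alpha^{1/q}\tau^{1-2/q}\ge c_q\,m^{e_-(q)}\,k^{-2/q}(k\ln m)^{1/q-1/2}\ge\frac{c_q\,m^{e_-(q)}}{k\sqrt{\ln m}}.$$
The assumption $F^q\ge320$ forces $\tau\ge1$, so Lemma 3 applies.

We have $A_1v=\sqrt{1-\alpha}\,Gv+u$. Given $v$, its coordinates are independent, and each has modulus at least $\tau$ with probability at least $p/2$. Apply Lemma 2 with $A_0=G$. ∎

### 6.2 Products with $A$ only

**Theorem 4.** *Let $q>2$, $\delta\le1/4$, $k\ge1$ and $3\le\rho\le\min\{m,n^{q/2}\}$. Let $T$ be a $\delta$-valid estimator that uses at most $k$ adaptive products with $A$ and none with $A^\top$. Then there is $A\neq0$ with $\rho_q(A)\le\rho$ such that*
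$$\mathbb P\bigl(T\ge c_q\,k^{-C_q}\rho^{\,e(q)+1/q^2}\,\|A\|_{2\to q}\bigr)\ge\tfrac12 .$$

*Proof.* The rows will come from a Gaussian mixture. On $k$ coordinates, a small change of the mixture weights imitates one rare component with a large variance.

**Step 1: the two laws.** Assume (8) and put $d=j/2$, so that $q=2d+2\beta$. Let $M=\operatorname{poly}(k)$ be large; it is fixed at the end, and the other $\operatorname{poly}(k)$ terms do not depend on it. Set
$$\tau^2=n^{1-\beta/2}/M,\qquad p=n^{-d(1-\beta)/2}/M .$$
Then $F=p^{1/q}\tau\ge c_qM^{-1}m^{e(q)+1/q^2}$. The assumption $F^q\ge320$ gives $\tau\ge1$, and hence $n\ge M\ge k$.

Equip the symmetric $k\times k$ matrices with the Frobenius inner product. Let $H$ be the vector of orthonormal Hermite polynomials of degree at most $d$ on this space. Its length is $D=\operatorname{poly}(k)$. Put $L=400\cdot9^dD^2$.

For $l\le L$ let $W_l=(G_l+G_l^\top)/2$, with independent standard Gaussian $n\times n$ matrices $G_l$. Set $S_l=W_l/(8\sqrt n)$ if the spectral norm of $W_l$ is at most $4\sqrt n$, and $S_l=0$ otherwise. The second case has probability at most $e^{-2n}$.

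Independently, draw $w_1,\dots,w_L$ uniformly from $[\frac1{8L},\frac1{4L}]$ and a uniform unit vector $v$. Put $w_0=1-\sum_lw_l$. Given these parameters, the rows of $A_0$ are independent with law
$$w_0\,\mathcal N(0,I)+\sum_lw_l\,\mathcal N(0,I+S_l).$$
For $A_1$, move weight $p$ from $\mathcal N(0,I)$ to $\mathcal N(0,I+\tau^2vv^\top)$. Properties 1 and 2 of Lemma 2 hold; for the first, condition also on the mixture component of each row.

Both matrix laws are invariant under right multiplication by orthogonal matrices. We may assume the queries are orthonormal. By successively rotating the unqueried subspace, the $k$ answers then have the law of the first $k$ columns. It remains to compare these columns.

**Step 2: matching moments.** Let $E_l$ be the leading $k\times k$ block of $W_l$. These blocks are independent standard Gaussian symmetric matrices. Let $\xi$ consist of the first $k$ coordinates of $v$, and put
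$$E_*=8\sqrt n\,\tau^2\xi\xi^\top,\qquad\Gamma=\frac1L\sum_lH(E_l)H(E_l)^\top .$$
By Gaussian hypercontractivity, each entry of $H(E_l)$ has fourth moment at most $9^d$. Hence $\mathbb E\|\Gamma-I\|_F^2\le1/400$. With probability at least $0.95$, no $S_l$ was set to zero and
$$\Gamma\succeq I/2,\qquad\max_l\|E_l\|_F\le\operatorname{poly}(k),\qquad\|\xi\|_2^2\le100k/n .$$
Fix such $W_l$ and $v$. Define $\eta_l=pL^{-1}H(E_l)^\top\Gamma^{-1}H(E_*)$. Then
$$\sum_l\eta_lf(E_l)=p\,f(E_*)\quad\text{for every polynomial $f$ of degree at most }d.\tag{13}$$
Since $\|E_*\|_F\le\operatorname{poly}(k)\,n^{(1-\beta)/2}$,
$$\|\eta\|_1\le\sqrt L\,\|\eta\|_2\le\sqrt2\,p\,\|H(E_*)\|_2\le\operatorname{poly}(k)/M .$$
Couple the weights $w$ of $A_1$ and the weights $w'$ of $A_0$ so that $w_l'=w_l+\eta_l$ for all $l\ge1$, except with probability $8L\|\eta\|_1\le\operatorname{poly}(k)/M$. Taking $f=1$ in (13) shows that then $w_0'=w_0-p$.

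**Step 3: the remainder.** Let $\phi_S$ be the density of $\mathcal N(0,I_k+S)$. The Hermite coefficients of $\phi_S/\phi_0$ have generating function $\exp(\lambda^\top S\lambda/2)$. So the component $R_i(S)$ of Hermite degree $2i$ is a homogeneous polynomial of degree $i$ in $S$. A Gaussian integral gives, for $|t|\,\|S\|_F<1$,
$$\sum_it^{2i}\|R_i(S)\|_{L^2(\phi_0)}^2=\det(I-t^2S^2)^{-1/2}.$$
If $0<\|S\|_F\le1/2$, the choice $t=1/(2\|S\|_F)$ yields
$$\Bigl\|\sum_{i>d}R_i(S)\Bigr\|_{L^2(\phi_0)}\le2\,(2\|S\|_F)^{d+1}.\tag{14}$$

Let $f_0,f_1$ be the densities of the first $k$ entries of a row, under the coupled weights. Then $f_1\ge\phi_0/2$, and
$$f_1-f_0=p\,\phi_{\tau^2\xi\xi^\top}-\sum_l\eta_l\,\phi_{E_l/(8\sqrt n)}.$$
For large $M$, (14) applies to every term. By (13), the components $R_0,\dots,R_d$ cancel. Therefore
$$\Bigl(\int\frac{(f_1-f_0)^2}{f_1}\Bigr)^{1/2}\le\operatorname{poly}(k)\Bigl(p\,n^{-\beta(d+1)/2}+\|\eta\|_1\,n^{-(d+1)/2}\Bigr)\le\frac{\operatorname{poly}(k)}{M}\,n^{-q/4}.$$
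We have $m\le(2n)^{q/2}$. Relative entropy is at most the $\chi^2$ divergence, so by Pinsker's inequality the $m$-fold products are within $\operatorname{poly}(k)/M$ in total variation.

The overall distance is at most $0.05+\operatorname{poly}(k)/M$. Choose $M$ to make it at most $1/10$, and apply Lemma 2. ∎

### 6.3 Optimal exponents

Let $\mathcal K$ be the infimum of $\sup_{A\neq0}\mathbb ET/\|A\|_{2\to q}$ over $\delta$-valid estimators on $\mathbb R^{m\times n}$ with $k$ matvecs. Let $\mathcal K_0$ be the same quantity for estimators that never use $A^\top$.

**Corollary 2.** *Fix $q>2$ and $\delta\in(0,1/4]$. Let $\rho=\min\{m,n^{q/2}\}\to\infty$, and let $k\to\infty$ with $k=\rho^{o(1)}$. Then*
$$\mathcal K_0=\rho^{\,e(q)+1/q^2+o(1)},\qquad \rho^{\,e_-(q)-o(1)}\le\mathcal K\le\rho^{\,e(q)+o(1)}.$$
*In particular, $\mathcal K=\rho^{\,e(q)+o(1)}$ if $2<q\le4$ or $q$ is even.*

*Proof.* For the upper bounds, apply Theorems 1 and 2 to $T^{\rm par}$, and to $T^{\rm pp}$ with $s\to\infty$. The lower bounds follow from Theorems 3 and 4. ∎

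## 7 Conclusion

The probed power estimator gives an exactly calibrated upper bound on $\|A\|_{2\to q}$, and its overestimation is controlled by the $q$-stable rank alone. For budgets $\rho^{o(1)}$, its exponent is optimal among all adaptive methods when $2<q\le4$ or $q$ is even. Its parallel version has the optimal exponent for every $q>2$ among methods that do not use $A^\top$.

One case remains open. If $q>4$ is not an even integer and $A^\top$ is available, our exponents differ by $\beta(1-\beta)/q^2\le1/(4q^2)$. Theorem 4 shows that this term is necessary without $A^\top$, but its proof does not extend to products with the transpose.
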